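# Learning High-frequency Waves Is Equivalent to Worst-case Lattice Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on approximate gradients need $A^{\Omega(1)}$ steps to learn a wave $x\mapsto\psi(ax)$ whose frequency can be as large as $A$. We ask what this task costs an arbitrary algorithm that, like a neural network, is told neither $a$ nor the waveform $\psi$.

We show that the task is equivalent to approximating shortest independent vectors in a worst-case lattice. In one direction, every Lipschitz wave can be learned from noiseless random examples in time $\exp O\big((\log A\log\log A)^{1/3}\big)$. In the other, a smaller order of growth in this exponent would give a quantum lattice algorithm faster than block reduction. This holds even if the waveform is promised to be a tiny smooth distortion of a cosine.

The two reductions match along the whole tradeoff between time and sample size. They also cover multiplication modulo a prime, and periodic neurons with $d$-dimensional Gaussian inputs. For the latter, the time is $\exp O(\sqrt{d\log d})$ at polynomially large frequencies.

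**Keywords:** high-frequency periodic functions · modular multiplication · hardness of learning · lattice reduction · learning with errors

## 1 Introduction

Rapidly oscillating functions are a standard example of the limits of gradient-based learning [2, 3]. Shamir [2] showed that for a target $\psi(\langle\mathbf a,\mathbf x\rangle)$ in high dimension, with $\psi$ periodic, the gradient of the loss barely depends on $\mathbf a$. Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov [1] found the same barren plateau in dimension one. They treated waves $\psi(ax)$ with $a<A$, and multiplication by a secret modulo a prime $p$. In the approximate gradient model, their bounds force $A^{\Omega(1)}$ and $p^{\Omega(1)}$ iterations.

A barren plateau does not tell us whether the difficulty belongs to the method or to the problem. When the waveform is known exactly, the problem can be easy. One division recovers $a$ from $ax \bmod p$, and lattice reduction learns an exact cosine in polynomial time [7]. However, both algorithms start by inverting $\psi$, and a generic learner does not know $\psi$.

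We determine the complexity of the problem with an unknown waveform. Suppose that the frequency has $n$ bits, the input has $d$ coordinates, and $2^s$ examples are available. Up to constant factors in the parameters, learning is then equivalent to solving a worst-case lattice problem
$$\text{in dimension } d+n/s \quad\text{with approximation factor } 2^s .$$

The algorithm rests on a property of functions of bounded variation. Some narrow window of labels confines the phase to a bounded number of short arcs, and one integer multiple moves all these arcs close to zero. Keeping only the examples in that window therefore plants a short vector in a lattice. Parseval's identity shows that this lattice has few short vectors, so we can list them all. For the converse, we absorb the errors of a Learning With Errors (LWE) instance into a fixed smooth distortion of the waveform. The resulting examples have no noise.

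Section 2 states the results. Section 3 studies level sets, Section 4 proves the key algorithmic theorem, and Section 5 applies it. Section 6 treats Gaussian inputs, and Section 7 proves the converse.

### 1.1 Related Work

**Algorithms.** To our knowledge, the fastest earlier method for an unknown waveform is the elimination procedure of Blum, Kalai and Wasserman [5] and of Bleichenbacher (see [6]). For $d=1$ it takes time $A^{O(1/\log\log A)}$. The lattice algorithms of Boneh and Venkatesan [8] and of Song, Zadik and Bruna [7] need a known relation between label and phase. Selecting informative examples before lattice reduction is familiar from side-channel attacks [9]. Our contribution on this side is to do it with no knowledge of the waveform or of its level sets. Sublinear sparse Fourier algorithms such as [22] choose their sample points, whereas decoding from random samples by convex programming [21] takes time polynomial in $A$.

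**Lower bounds.** Barzilai and Shamir [4] bound the performance of SGD itself on periodic targets. For general algorithms, Regev [10] related one-dimensional wavy distributions to lattices, and [7] proves hardness for periodic neurons with *noisy* labels. Brakerski et al. [12] showed how to trade the dimension of LWE for its modulus. Cheon and Stehlé [13] related LWE to the approximate common divisor problem, which resembles our filtered problem with a single arc. Takhanov [15] recently proved that fitting one bit of modular multiplication is NP-hard, and based an encryption scheme of this kind on lattices of dimension about $\sqrt{\log p}$. Our lower bound concerns smooth noiseless targets, and it is matched by an algorithm.

**Borrowed tools.** We use lattice sparsification [19], short LWE secrets [17], subset-sum rerandomization [11], the digit embedding of [12], and the passage to Gaussian inputs of [14]. Removing LWE errors by a deterministic operation goes back to learning with rounding [23].

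### 1.2 Notation

Logarithms are to base 2, and $e(\theta)=e^{2\pi i\theta}$. We write $\mathbb T=\mathbb R/\mathbb Z$, $|\theta|_{\mathbb T}$ for the distance to the nearest integer, $|S|$ for the measure of $S\subseteq\mathbb T$, and $\|\psi\|_{BV}$ for the total variation around the circle. The Euclidean norm is $\|\cdot\|$. The grid $\{0,1/p,\dots,(p-1)/p\}\subset\mathbb T$ is denoted by $\mathbb T_p$.

For a lattice $\Lambda$ of dimension $N$, let $\lambda_i(\Lambda)$ be the least radius of a centered ball containing $i$ linearly independent lattice vectors. The problem $\mathrm{SIVP}(N,\gamma)$ asks for $N$ linearly independent lattice vectors of length at most $\gamma\lambda_N(\Lambda)$. Running times of lattice algorithms omit a polynomial in the input length.

Constants $c,C$ and implied constants depend only on the fixed parameters $L,r,k$ introduced below. The frequency bound $A$ is always sufficiently large.

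## 2 Main results

Fix an integer $L\ge4$. Let $\mathcal W_L$ be the set of waveforms $\psi:\mathbb T\to[0,1]$ such that

* $\|\psi\|_{BV}\le L$, and
* on some closed arc, $\psi$ is $L$-Lipschitz and its image has length at least $1/L$.

After an affine change of its values, every nonconstant Lipschitz waveform belongs to some $\mathcal W_L$. So does the sawtooth $\theta\mapsto\{\theta\}$ used in the experiments of [1].

The target is $f(\mathbf x)=\psi(\langle\mathbf a,\mathbf x\rangle)$, where both $\psi\in\mathcal W_L$ and $\mathbf a$ are unknown. We consider three models.

* **(T)** $\mathbf x$ is uniform on $[0,1)^d$, and $\mathbf a\in\{0,\dots,A-1\}^d\setminus\{\mathbf 0\}$.
* **(M)** $A=p$ is prime, $\mathbf x$ is uniform on $\mathbb T_p^d$, and $\mathbf a$ is as in (T).
* **(G)** $\mathbf x$ is standard Gaussian in $\mathbb R^d$, and $\mathbf a\in\mathbb R^d$ satisfies $1\le\|\mathbf a\|\le A$.

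For $d=1$, the first two are the real and modular settings of [1]. The third is the periodic neuron of [2, 7].

A *learner* receives independent examples $(\mathbf x,f(\mathbf x))$ and reads as many binary digits of them as it wishes. For every target, it must output with probability at least $2/3$ a circuit $g$ with $\mathbb E(g-f)^2\le\frac12\operatorname{Var}f$. A quantum learner also receives classical examples. The variances of the targets are bounded below in terms of $L$.

We assume $A\ge d^3$, which is no restriction when $d=1$, and put
$$n=\lceil d\log A\rceil,\qquad N_s=d+n/s .$$
An integer $s$ is *admissible* if $s\ge\log n$. In model (M) we also require $s\le c\log p$ for a sufficiently small constant $c$. In particular, $d\le n\le 2^s$ and $n\le\sqrt A$.

**Theorem 1.** *In each model and for every admissible $s$, there is a classical algorithm that achieves $\mathbb E(g-f)^2\le2^{-s}$ with probability at least $0.9$. It uses $2^{O(s)}$ examples and $2^{O(s)}$ steps, some of which are calls to $\mathrm{SIVP}(m,2^s)$ with $m=O(N_s)$.*

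For the converse, let $\psi_0$ be either $(1+\cos2\pi\theta)/2$ or the sawtooth, and fix $r\ge1$. Define
$$\mathcal N_{r,s}=\{\psi_0\circ\phi:\ \phi\text{ is a smooth diffeomorphism of }\mathbb T,\ \|\phi-\mathrm{id}\|_{C^r}\le2^{-s}\}\subset\mathcal W_4 .$$

**Theorem 2.** *There are $c,C>0$ such that the following holds in each model. Let $s$ be admissible and $s\le N\le cN_s$. A learner for the waveforms in $\mathcal N_{r,s}$ that uses $2^s$ examples and time $T$ yields a quantum algorithm for $\mathrm{SIVP}(N,2^{Cs})$ with running time $(2^sT)^C$.*

Both theorems are unconditional. The reduction in Theorem 2 is classical as far as LWE; only the known step from LWE to SIVP is quantum.

For $C\log N\le t\le N^{2/3}$, block reduction solves $\mathrm{SIVP}(N,2^t)$ in time $2^{O(N\log N/t)}$ [20]. We say that *block reduction is optimal* if quantum algorithms need time $2^{\Omega(N\log N/t)}$ uniformly for $\log N\le t\le N^{2/3}$.

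**Corollary 3.** *Consider (T), (G), or (M) with $d=1$, and let $s^*=\sqrt{d\log n}+(n\log n)^{1/3}$. For $C\log n\le s\le s^*$, there is a learner with $2^s$ examples whose time $T$ satisfies*
$$\log T=O\Big(\frac{d\log n}{s}+\frac{n\log n}{s^2}\Big).$$
*In particular, time $2^{O(s^*)}$ suffices. If block reduction is optimal, the displayed bound is tight up to a constant factor for every such $s$, and every learner needs time $2^{\Omega(s^*)}$.*

For $d=1$, this gives time $\exp O\big((\log A\log\log A)^{1/3}\big)$. The power of $\log A$ can also be identified with no hypothesis.

**Corollary 4.** *Let $\omega$ be the infimum of $\alpha>0$ such that $\mathrm{SIVP}(N,2^{N^\alpha})$ can be solved in quantum time $2^{O(N^\alpha)}$.*

1. *For $d=1$, in each model, the infimum of $\tau>0$ such that some quantum learner runs in time $2^{O((\log A)^\tau)}$ equals $\omega/(1+\omega)$.*
2. *For $A=d^3$, in (T) and (G), the infimum of $\tau>0$ such that some quantum learner runs in time $2^{O(d^\tau)}$ equals $\omega$.*

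Block reduction gives $\omega\le1/2$, and we know of no better bound.

**Remark 1.** At constant accuracy the targets have a cover of size $2^{O(n)}$, so $O(n)$ examples suffice given unlimited time. The large sample sizes above serve only to save computation.

The method also recovers several frequencies at once, and it tolerates noise of constant size with a sharp upper edge. Let
$$y=\sum_{j=1}^k c_j\cos2\pi(\langle\mathbf a_j,\mathbf x\rangle-\varphi_j)+\xi,\qquad c_j\in[1/L,L].$$
The amplitudes, the phases and the law of the noise are unknown. We assume that $\xi\in[-L,L]$ is independent of $\mathbf x$, and that its essential supremum $\xi^+$ satisfies $\Pr[\xi\ge\xi^+-u]\ge u^L$ for $0<u\le1/2$. Both $\xi=0$ and uniform noise on $[-1,1]$ qualify.

**Theorem 5.** *Fix $k$, consider (T) or (M), and let $s$ be admissible. Suppose that $\sum_jh_j\mathbf a_j\ne\mathbf 0$ (modulo $p$ in (M)) for every nonzero $\mathbf h\in\mathbb Z^k$ with $\|\mathbf h\|_\infty\le2^{60s}$. Then the frequencies can be found up to sign, with probability at least $0.9$, using the resources of Theorem 1. Conversely, the conclusion of Theorem 2 holds for any algorithm that solves this problem for $k=1$ and uniform noise.*

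The condition on the frequencies excludes a fraction at most $2^{O(s)}/A^d$ of all tuples.

## 3 Level sets of a wave on the real line

We first record how the phase $\theta=\langle\mathbf a,\mathbf x\rangle\bmod1$ is distributed. It is uniform on $\mathbb T$ in (T), and uniform on $\mathbb T_p$ in (M). Comparing a sum with an integral shows that
$$\text{a normal variable of standard deviation }\sigma\text{, reduced modulo 1, has density at most }1+1/\sigma. \tag{1}$$
In (G), put $t=\langle\mathbf a,\mathbf x\rangle/\|\mathbf a\|$. On $[1,2]$ the density of $t$ exceeds $1/20$, and complete periods of the phase fill at least half of this interval. Hence, for measurable $S\subseteq\mathbb T$,
$$|S|/40\le\Pr[\theta\in S,\ 1\le t\le2]\le\Pr[\theta\in S]\le2|S|. \tag{2}$$
Thus in every model an arc of length $\ell$ has probability between $\ell/40$ and $2\ell$, provided that $\ell\ge2/p$ in (M).

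**Lemma 6.** *Let $\psi\in\mathcal W_L$, let $1/\eta$ be a positive integer, and let $B\ge13L(2/\eta)^{12L^2+1}$ be a power of two. There are a window $I=[j/B,(j+1)/B)$ and an integer $1\le h\le B$ such that $S=\psi^{-1}(I)$ contains an arc of length $1/(2LB)$, and*
$$|h\theta|_{\mathbb T}\le\eta\quad\text{for all }\theta\in S .$$

*Proof.* Call a window *covered* if its closure lies in the image of the arc on which $\psi$ is Lipschitz. At least $B/L-2\ge B/(2L)$ windows are covered. For a covered window, start at a point of the arc whose value is the midpoint of the window, and move toward a point whose value is an endpoint. The values stay in the window for a distance of at least $1/(2LB)$. So every covered window has the first property.

Let $I^+$ be the concentric half-open interval of length $3/B$, and let $\psi_I$ be $\psi$ clipped to the closure of $I^+$. Every real number belongs to at most three of the intervals $I^+$. Therefore
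$$\sum_I\|\psi_I\|_{BV}\le3L,\qquad\sum_I|\psi^{-1}(I^+)|\le3 .$$
Averaging $\|\psi_I\|_{BV}/L+|\psi^{-1}(I^+)|$ over the covered windows, we find one with
$$\|\psi_I\|_{BV}\le12L^2/B,\qquad|\psi^{-1}(I^+)|\le12L/B .$$

Put $\ell=13L/B$, and take a maximal $\ell$-separated subset $\{\theta_1,\dots,\theta_J\}$ of $S$. If $J\ge2$, these points cut the circle into $J$ arcs of length at least $\ell$. Each arc contains a point whose value is outside $I^+$, so it contributes at least $1/B$ to the variation of $\psi_I$. Hence $J\le12L^2$. By maximality, every point of $S$ is within $\ell$ of some $\theta_i$.

Dirichlet's simultaneous approximation theorem gives $1\le h\le(2/\eta)^{J}\le B$ with $|h\theta_i|_{\mathbb T}\le\eta/2$ for all $i$. Since $h\ell\le\eta/2$, the second property follows. ∎

For the proof of Theorem 1 we fix $\eta=2^{-9s}$, the least $B$ allowed by the lemma, and $\Delta=80LB$. Then $B,\Delta=2^{O(s)}$. In every model, a label falls in the window of Lemma 6 with probability at least $1/\Delta$.

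## 4 The case of $p$-periodic functions

Throughout, $H=2^{2s}$. We use the Fejér kernel
$$F_D(\theta)=\sum_{|g|<D}\Big(1-\frac{|g|}D\Big)e(g\theta)=\frac1D\Big(\frac{\sin\pi D\theta}{\sin\pi\theta}\Big)^2 .$$

**Lemma 7.** *If a random $Z\in\mathbb T$ satisfies $|\mathbb E\,e(gZ)|\le1/H$ for $1\le g<H$, then $\Pr[\,|Z|_{\mathbb T}\le1/(2H)\,]\le2^{-s}$.*

*Proof.* We have $\mathbb EF_H(Z)\le2$. The kernel is nonnegative, and it is at least $4H/\pi^2$ when $|\theta|_{\mathbb T}\le1/(2H)$. So the probability is at most $5/H\le2^{-s}$. ∎

The next lemma uses sparsification, as in [19], and Banaszczyk's inequality [18]. The latter states that $\lambda_1(\Lambda)\lambda_m(\Lambda^*)\le m$ for a lattice $\Lambda$ of dimension $m$ and its dual $\Lambda^*$.

**Lemma 8.** *Suppose that a full-rank lattice $\Lambda\subset\mathbb Q^m$ has at most $K$ vectors of length at most $R$. With one call to $\mathrm{SIVP}(m,2^s)$ and time polynomial in $2^sK$ and the input length, one can compute a list of vectors of $\Lambda$ of length at most $R$. With probability at least $1-2^{-s}$, the list contains every vector of length at most $R/(2^{s+1}m)$.*

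*Proof.* Take a prime $Q\in[2^sK,2^{s+1}K]$ and a uniformly random homomorphism $\chi:\Lambda\to\mathbb Z_Q$. A nonzero vector $\mathbf v$ of length at most $R$ is not in $Q\Lambda$, since otherwise the multiples of $\mathbf v/Q$ would give more than $K$ short vectors. Thus $\Pr[\chi(\mathbf v)=0]=1/Q$. With probability at least $1-2^{-s}$, the sublattice $\Lambda'=\ker\chi$ has $\lambda_1(\Lambda')>R$.

In that case, a call on the dual of $\Lambda'$ returns independent vectors $\mathbf w_1,\dots,\mathbf w_m$ of length less than $2^sm/R$. If $\|\mathbf v\|\le R/(2^{s+1}m)$, then $|\langle\mathbf w_i,\mathbf v\rangle|<1/2$ for all $i$. Modulo 1, these inner products depend only on the coset $\mathbf v+\Lambda'$. So the coset determines them exactly, and a linear system gives $\mathbf v$. We try all of the at most $Q$ cosets, and keep the solutions that lie in $\Lambda$ and have length at most $R$. ∎

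### 4.1 A key theorem

The following theorem finds every character that is nearly trivial on a dense set, given only random elements of that set. It assumes nothing about the shape of the set.

**Theorem 9.** *Let $p\ge H$ be prime, and let $\mu$ be a distribution on $\mathbb T_p^d$ with $\mu(\mathbf x)\le Dp^{-d}$ for all $\mathbf x$. Suppose that $m=\lceil d\log p/s\rceil+1\le2^{2s}$. Given $m$ samples from $\mu$, one call to $\mathrm{SIVP}(m,2^s)$, and time $(2^sD)^{O(1)}$, one can compute a list of at most $DH^3$ elements of $\mathbb Z_p^d$. With probability at least $1-2^{1-s}$, it contains every $\mathbf b$ such that*
$$|\langle\mathbf b,\mathbf x\rangle|_{\mathbb T}\le2^{-7s}\quad\text{for all }\mathbf x\in\operatorname{supp}\mu .$$

*Proof.* Let $\hat\mu(\mathbf b)=\mathbb E_\mu e(\langle\mathbf b,\mathbf x\rangle)$. Parseval's identity gives
$$\sum_{\mathbf b}|\hat\mu(\mathbf b)|^2=p^d\sum_{\mathbf x}\mu(\mathbf x)^2\le D,$$
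so at most $DH^2$ coefficients exceed $1/H$ in absolute value. Call $\mathbf b$ *exceptional* if $|\hat\mu(g\mathbf b)|>1/H$ for some $1\le g<H$. Multiplication by such a $g$ is a bijection of $\mathbb Z_p^d$. Hence there are at most $K=DH^3$ exceptional elements.

Put $R=1/(2H)$. By Lemma 7, a fixed nonexceptional $\mathbf b$ satisfies $|\langle\mathbf b,\mathbf x_i\rangle|_{\mathbb T}\le R$ on all the samples with probability at most $2^{-sm}$. The probability that any nonexceptional element does so is at most $p^d2^{-sm}\le2^{-s}$. Assume that none does, and consider
$$\Lambda=\{(\langle\mathbf b,\mathbf x_i\rangle)_{i\le m}:\mathbf b\in\mathbb Z^d\}+\mathbb Z^m .$$
Only exceptional elements give vectors of length at most $R$, and each gives at most one. So Lemma 8 applies.

An element $\mathbf b$ as in the statement gives a vector of length at most
$$\sqrt m\,2^{-7s}\le2^{-6s}\le R/(2^{s+1}m),$$
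so this vector is listed. For each listed vector, Gaussian elimination modulo $p$ finds all the $\mathbf b$ that give it. All of these are exceptional, so there are at most $K$ in total. ∎

When we run these procedures on data that may violate their hypotheses, we stop them once they exceed the stated time or list size.

## 5 Applications of Theorem 9

### 5.1 Application to a single wave

A short list of candidate frequencies is enough for learning.

**Lemma 10.** *In any model, suppose that a given list of $2^{O(s)}$ vectors contains some $\mathbf a'$ with $\mathbb E|\langle\mathbf a'-\mathbf a,\mathbf x\rangle|_{\mathbb T}\le2^{-4s}$. Then $2^{O(s)}$ examples and steps suffice to reach squared error $2^{-s}$ with probability $1-o(1)$.*

*Proof.* Divide $\mathbb T$ into $H$ equal arcs. Consider the hypotheses $g(\langle\mathbf b,\mathbf x\rangle)$, where $\mathbf b$ is in the list and $g$ is constant on each arc, with values in $\{0,1/H,\dots,1\}$.

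Take $\mathbf b=\mathbf a'$, and on each arc let $g$ be a rounded value of $\psi$ on that arc. By Markov's inequality, the phases for $\mathbf a$ and $\mathbf a'$ lie in equal or adjacent arcs except with probability $1/H$. The oscillations of $\psi$ over all triples of consecutive arcs sum to at most $3L$, and each arc has probability at most $2/H$. So this hypothesis has squared error at most $(6L+2)/H$.

The logarithm of the number of hypotheses is $2^{O(s)}$. By Hoeffding's inequality, $2^{O(s)}$ fresh examples estimate all their errors to within $1/H$. For each $\mathbf b$, the empirical error is minimized arc by arc. The best hypothesis found has error $O(L/H)\le2^{-s}$. Truncating all numbers to $\mathrm{poly}(n,s)$ digits does not affect this bound. ∎

*Proof of Theorem 1 in models (M) and (T).* In (M), let $m$ be as in Theorem 9 and draw $2^sm\Delta$ examples. For each of the $B$ windows, run Theorem 9 with $D=\Delta$ on the first $m$ inputs whose labels fall in that window, if there are that many.

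Consider the window of Lemma 6. By Markov's inequality, it receives $m$ examples except with probability $2^{-s}$. Their inputs are independent, and their law is bounded by $\Delta p^{-d}$. On its support we have $|\langle h\mathbf a,\mathbf x\rangle|_{\mathbb T}\le\eta$. Hence the output contains $h\mathbf a$. We divide every output modulo $p$ by each of $1,\dots,B$, which is possible because $B<p$. The resulting list contains $\mathbf a$, and Lemma 10 applies.

In (T), choose a prime $p$ between $2^{8s}dAB$ and twice that number. Round the inputs down to $\mathbb T_p^d$ before applying Theorem 9. The rounded inputs are uniform, so the filtered law is again bounded by $\Delta p^{-d}$. Rounding changes $\langle h\mathbf a,\mathbf x\rangle$ by at most $dAB/p\le2^{-8s}$, and the same argument applies. Since $A<p$, the residue of $\mathbf a$ determines $\mathbf a$. Finally, $\log p=\log A+O(s)$, so $m=O(N_s)\le2^{2s}$. ∎

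### 5.2 Application to sums of sinusoids

*Proof of the first part of Theorem 5.* Write $\theta_j=\langle\mathbf a_j,\mathbf x\rangle-\varphi_j$, $y^+=\sum_jc_j+\xi^+$ and $u=2^{-20s}$. We try all of the $2^{O(s)}$ thresholds in $u\mathbb Z\cap[-(k+1)L,(k+1)L]$. One of them, say $y_0$, lies in $[y^+-2u,\,y^+-u]$. We have
$$8|\theta|_{\mathbb T}^2\le1-\cos2\pi\theta\le20|\theta|_{\mathbb T}^2 .$$
Therefore $y\ge y_0$ forces $|\theta_j|_{\mathbb T}\le2^{-9s}$ for all $j$. Conversely, $y\ge y_0$ holds if $\xi\ge\xi^+-u/2$ and the event $E=\{|\theta_j|_{\mathbb T}\le u\text{ for all }j\}$ occurs.

To bound $\Pr[E]$, let $F$ be the Fejér kernel of order $u^{-3}=2^{60s}$. By the condition on the frequencies, the product of $F(\theta_j)$ over any set of indices has mean 1. Also $F\le u^{-3}$ everywhere, and $F(\theta)\le u/4$ when $|\theta|_{\mathbb T}>u$. Hence
$$1=\mathbb E\prod_jF(\theta_j)\le u^{-3k}\Pr[E]+ku/4 .$$
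It follows that $\Pr[y\ge y_0]\ge(u/2)^Lu^{3k}/2=2^{-O(s)}$.

Keep the examples with $y\ge y_0$. In (T), round their inputs to $\mathbb T_p^d$ for a prime $p$ between $2^{9s}dA$ and twice that number. Take differences of disjoint pairs of these inputs. The law of a difference is bounded by $2^{O(s)}p^{-d}$, and every $\mathbf a_j$ meets the condition of Theorem 9 for this law. We thus obtain a list containing all the frequencies.

For a nonzero candidate $\mathbf b$, the quantity $|\mathbb E[y\,e(-\langle\mathbf b,\mathbf x\rangle)]|$ equals $c_j/2$ if $\mathbf b=\pm\mathbf a_j$, and zero otherwise. Estimating it on fresh examples removes the false candidates. ∎

## 6 The case of Gaussian inputs

In (G) the frequency is a real vector, and we need a different lattice. Let $\mu$ be the law of $\mathbf x$ given that its label lies in the window of Lemma 6. For the analysis, use an orthonormal basis whose first vector is $\mathbf a/\|\mathbf a\|$, and write $\mathbf x=(t,\mathbf x_\perp)$ and $\mathbf b=(b_1,\mathbf b_\perp)$. Under $\mu$, the vector $\mathbf x_\perp$ is standard Gaussian and independent of $t$. The density of $t$ is at most $\Delta$ times the standard normal density.

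Let $m=\lceil C_1N_s\rceil\le2^{2s}$ for a large constant $C_1$. Let $\mathbf X$ be the matrix whose rows are $m$ independent samples $\mathbf x_i$ from $\mu$.

**Lemma 11.** *With probability at least $0.98$, we have $\|\mathbf x_i\|\le2^s$ for all $i$, and $\|\mathbf X\mathbf b\|\ge\|\mathbf b\|$ for all $\mathbf b$.*

*Proof.* The first claim fails with probability at most $m\Delta\exp(-(2^s-\sqrt d)^2/2)=o(1)$.

For the second, we show that every unit vector $\mathbf b$ has $\Pr_\mu[|\langle\mathbf b,\mathbf x\rangle|\ge1/2]\ge1/160$. If $\|\mathbf b_\perp\|\ge1/2$, this follows from the Gaussian component. Otherwise $|b_1|\ge1/2$. By (2), $\Pr_\mu[t\ge1]\ge1/80$. The independent symmetric term $\langle\mathbf b_\perp,\mathbf x_\perp\rangle$ has the sign opposite to $b_1t$ with probability at most $1/2$, which proves the bound.

Slabs have VC dimension $O(d)$. For $C_1$ large, the Vapnik–Chervonenkis inequality shows that, with probability $0.99$, every unit $\mathbf b$ has $|\langle\mathbf b,\mathbf x_i\rangle|\ge1/2$ for at least $m/200$ indices. Then $\|\mathbf X\mathbf b\|^2\ge m/800\ge1$. ∎

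Let $\mathbf P$ be the orthogonal projection onto the orthogonal complement of the column space of $\mathbf X$. Put
$$R=2^{-4s},\qquad\rho=2^{-11s}/(AB),\qquad\mathbf M=\mathbf P+\rho\mathbf I .$$
Note that $\|\mathbf M\mathbf z\|\ge\max(\|\mathbf P\mathbf z\|,\rho\|\mathbf z\|)$.

**Lemma 12.** *With probability at least $0.97$, the conclusions of Lemma 11 hold and at most $2^{12s+1}\Delta$ vectors $\mathbf z\in\mathbb Z^m$ have $\|\mathbf M\mathbf z\|\le R$.*

*Proof.* Let $\varepsilon=2^{-6s}$, and let $\mathcal G$ be the set of points of $\varepsilon\mathbb Z^d$ of norm at most $R/\rho$. Its size is $2^{n+O(sd)}=2^{O(sN_s)}$.

Call $b_1\in\varepsilon\mathbb Z$ *exceptional* if $|\mathbb E_\mu e(gb_1t)|>1/H$ for some $1\le g<H$. By (1), the variable $\varepsilon t\bmod1$ has density at most $2\Delta/\varepsilon$. As in Theorem 9, Parseval's identity bounds the number of exceptional values by $2\Delta H^3/\varepsilon=2^{12s+1}\Delta$.

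Let $\mathbf b\in\mathcal G$. We have $\Pr_\mu[|\langle\mathbf b,\mathbf x\rangle|_{\mathbb T}\le2R]\le2^{-s}$ in each of two cases.

* If $b_1$ is not exceptional, this follows from Lemma 7, since $|\mathbb E\,e(g\langle\mathbf b,\mathbf x\rangle)|\le|\mathbb E\,e(gb_1t)|$.
* If $\|\mathbf b_\perp\|\ge2^{-2s}$, then (1) bounds the probability by $4R(1+2^{2s})\le2^{-s}$.

For $C_1$ large, a union bound over $\mathcal G$ gives the following with probability $1-o(1)$. Every $\mathbf b\in\mathcal G$ with $|\langle\mathbf b,\mathbf x_i\rangle|_{\mathbb T}\le2R$ for all $i$ has $b_1$ exceptional and $\|\mathbf b_\perp\|<2^{-2s}$.

Now suppose that $\|\mathbf M\mathbf z\|\le R$. The least squares solution $\mathbf b'$ of $\mathbf X\mathbf b'\approx\mathbf z$ satisfies $\|\mathbf X\mathbf b'-\mathbf z\|\le R$ and $\|\mathbf b'\|\le\|\mathbf z\|\le R/\rho$. Round its coordinates toward zero to get $\mathbf b\in\mathcal G$. Then
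$$|\langle\mathbf b,\mathbf x_i\rangle-z_i|\le R+\varepsilon\sqrt d\,2^s\le2R\quad\text{for all }i.$$
So $b_1$ is exceptional, and $|z_i-b_1t_i|\le2R+2^{-s}<1/2$. Hence $b_1$ determines $\mathbf z$. ∎

*Proof of Theorem 1 in model (G).* We try every window, as in Section 5.1, and analyze the window of Lemma 6. Compute a rational matrix $\mathbf M'$ within $\rho/2$ of $\mathbf M$ in operator norm. By Lemma 11, $\mathrm{poly}(n,s)$ input digits suffice for this. The ratio $\|\mathbf M'\mathbf z\|/\|\mathbf M\mathbf z\|$ always lies in $[1/2,3/2]$. By Lemma 12, we can apply Lemma 8 to $\mathbf M'\mathbb Z^m$ with radius $R/2$.

Let $\mathbf z^*$ be the integer vector nearest to $h\mathbf X\mathbf a$. Then $\|\mathbf z^*-h\mathbf X\mathbf a\|\le\sqrt m\,\eta\le2^{-8s}$ and $\|\mathbf z^*\|\le2^{3s}AB$. Hence
$$\|\mathbf M'\mathbf z^*\|\le3\cdot2^{-8s}\le(R/2)/(2^{s+1}m),$$
so $\mathbf z^*$ is found. By Lemma 11, its least squares solution is within $2^{-8s}$ of $h\mathbf a$. We compute the least squares solution for every vector found, divide it by each of $1,\dots,B$, and apply Lemma 10. ∎

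## 7 From a learner to a lattice algorithm

An LWE sample is a pair $(\mathbf u,\langle\mathbf u,\mathbf w\rangle+\epsilon)\in\mathbb Z_q^N\times\mathbb Z_q$. The secret $\mathbf w$ is uniform and common to all samples, and $\mathbf u$ is uniform. The error $\epsilon$ is obtained by rounding a variable with density proportional to $\exp(-\pi x^2/(9N))$. In particular, $|\epsilon|\le N$ except with probability $e^{-\Omega(N)}$.

**Theorem 13** (Regev [11]; Peikert, Regev and Stephens-Davidowitz [16]). *Let $N\le q\le2^{O(N)}$. Suppose that an oracle distinguishes $\mathrm{poly}(N)$ LWE samples from uniform pairs with constant advantage. Then a quantum polynomial-time algorithm with this oracle solves $\mathrm{SIVP}(N,q\cdot\mathrm{poly}(N))$.*

Let $s$ and $N$ be as in Theorem 2. Choose a prime $q$ between $2^{(4r+11)s}$ and twice that number, and put
$$M=2^{s+1},\qquad\delta=2^{-(4r+7)s}.$$

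### 7.1 Simulating approximate phases

**Lemma 14.** *In each model, a classical procedure turns $\mathrm{poly}(N)$ samples into $M$ pairs $(\mathbf x_i,\tilde\theta_i)$ for which the following holds, up to total variation distance $o(1)$.*

1. *For LWE samples, there is a frequency $\mathbf a$ allowed by the model such that, given $\mathbf a$, the $\mathbf x_i$ are independent inputs of the model, and $|\tilde\theta_i-\langle\mathbf a,\mathbf x_i\rangle|_{\mathbb T}\le\delta$ for all $i$. In (G), $\|\mathbf a\|\ge\sqrt s$.*
2. *For uniform samples, the $\tilde\theta_i$ are independent, uniform on $\mathbb T_q$, and independent of the inputs.*

*Proof.* **A short secret.** Write the first $N$ samples as $(\mathbf U,\mathbf v)$, where $\mathbf v=\mathbf U\mathbf w+\boldsymbol\epsilon$ in the LWE case. The matrix $\mathbf U$ is invertible with probability $1-o(1)$. Replace each further sample $(\mathbf u,v)$ by
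$$\mathbf u'=-\mathbf U^{-\top}\mathbf u,\qquad v'=v+\langle\mathbf u',\mathbf v+(N+1)\mathbf 1\rangle .$$
Uniform samples remain uniform. LWE samples now have the secret $\mathbf z=\boldsymbol\epsilon+(N+1)\mathbf 1$, which is independent of the vectors $\mathbf u'$. With probability $1-o(1)$ all errors are at most $N$ in absolute value, and then $\mathbf z\in\{1,\dots,2N+1\}^N$.

**Many samples.** Take $W=\lceil(N+1)\log q\rceil+6s$ transformed samples, and form $M$ independent random subset sums of them. We use the leftover hash lemma: for $W$ uniform vectors in $\mathbb Z_q^j$, the expected distance of a random subset sum from uniform is at most $\sqrt{q^j2^{-W}}$. For $j\le N+1$ this is at most $2^{-3s}$. So we may treat the $M$ new vectors $\mathbf u$ as independent and uniform, and in the uniform case the same holds for the whole pairs $(\mathbf u,v)$. In the LWE case, each new error is at most $WN$ in absolute value.

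**Packing coordinates into digits.** Put $J=\max(1,\lfloor\log A/(2\log q)\rfloor)$. Then $dJ=\Omega(N_s)$, so $dJ\ge N$ if $c$ is small. Pad $\mathbf z$ with zeros and $\mathbf u$ with uniform entries, and arrange both as $d\times J$ arrays. With fresh $\zeta_l$ uniform on $[0,1)$, set
$$x_l=\sum_{j=1}^Ju_{lj}q^{-j}+\zeta_lq^{-J},\qquad a_l=\sum_{j=1}^Jz_{lj}q^{j-1},\qquad\tilde\theta=v/q .$$
The input $\mathbf x$ is uniform on $[0,1)^d$, and $\mathbf a\neq\mathbf 0$. Each $a_l$ is at most $\sqrt A$: it is at most $2N+1\le n$ if $J=1$, and less than $q^J\le\sqrt A$ otherwise. Modulo 1, the number $q^{j-1}x_l$ is within $1/q$ of $u_{lj}/q$. Hence
$$|\langle\mathbf a,\mathbf x\rangle-\tilde\theta|_{\mathbb T}\le\frac{N(2N+1)+WN}{q}=O(N^2s/q)\le\delta/2 .$$
This proves the lemma for (T).

For (M), round $\mathbf x$ down to $\mathbb T_p^d$. The phase changes by at most $d/\sqrt p$, which is at most $\delta/2$ because $s$ is admissible.

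For (G), sample $\mathbf x'$ from $\mathcal N(\mathbf 0,s\mathbf I)$ conditioned on $\mathbf x'\equiv\mathbf x\pmod1$, and output $\mathbf x'/\sqrt s$. The density of $\mathcal N(0,s)$ modulo 1 is $1+O(e^{-2\pi^2s})$. So the outputs are within total distance $O(dMe^{-2\pi^2s})=o(1)$ of independent standard Gaussians. The frequency $\sqrt s\,\mathbf a$ gives the same phases as before. At most $N$ of its coordinates are nonzero, so its norm lies between $\sqrt s$ and $\sqrt{sNA}\le A$. ∎

### 7.2 Hiding the errors in the waveform

Fix a smooth, polynomial-time computable function $\beta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-2/3,2/3]$. Put $K=2^{4s}$ and $\sigma=K^{-r-1}$. For independent $\xi_0,\dots,\xi_{K-1}$ uniform on $[0,1]$, define
$$\phi(\theta)=\theta+\sigma\sum_{j\in\mathbb Z}\xi_{j\bmod K}\,\beta(K\theta-j).$$
Let $\nu_\theta$ be the law of $\phi(\theta)$ on $\mathbb T$.

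**Lemma 15.**

1. *Every outcome satisfies $\psi_0\circ\phi\in\mathcal N_{r,s}$.*
2. *The values of $\phi$ at points with pairwise distances at least $2/K$ are independent.*
3. *If $|\theta-\theta'|_{\mathbb T}\le\delta$, then $\nu_\theta$ and $\nu_{\theta'}$ are at total variation distance at most $2\delta/\sigma$.*

*Proof.* At most two terms of the sum are nonzero at any point. So $\|\phi-\mathrm{id}\|_{C^r}=O(\sigma K^r)\le2^{-s}$, which proves (1). Points at distance at least $2/K$ involve disjoint sets of the $\xi_j$, which proves (2).

For (3), take representatives with $|\theta-\theta'|\le\delta$. Since $K\delta\le1/6$, some $j$ has $\beta(K\theta-j)=\beta(K\theta'-j)=1$. Condition on all the variables except $\xi_{j\bmod K}$. Then $\phi(\theta)$ and $\phi(\theta')$ are uniform on arcs of length $\sigma$. The two arcs are offset by at most $2\delta$, because $\phi$ is 2-Lipschitz. ∎

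*Proof of Theorem 2.* We build a distinguisher for LWE. Apply Lemma 14, draw $\vartheta_i\sim\nu_{\tilde\theta_i}$ independently, and give $\mathbf x_i$ the label $\psi_0(\vartheta_i)$. Run the learner for at most $T$ steps on the first $2^s$ examples, and clip its hypothesis to $[0,1]$. Let $V>0$ be the variance of $\psi_0$ on $\mathbb T$. Accept if the empirical squared error on the other $2^s$ examples is at most $3V/4$.

Suppose that the samples come from LWE, and let $\theta_i=\langle\mathbf a,\mathbf x_i\rangle$. By Lemma 15(3), replacing every $\nu_{\tilde\theta_i}$ by $\nu_{\theta_i}$ changes the joint law by at most $2M\delta/\sigma=2^{2-2s}$. The $\theta_i$ have pairwise distances at least $2/K$, except with probability $O(M^2/K)=o(1)$. By Lemma 15(2), we may therefore replace the independent draws by the values $\phi(\theta_i)$ of a *single* random $\phi$, chosen independently of the inputs.

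After these replacements, the data are exact examples of the target $f=\psi_0(\phi(\langle\mathbf a,\mathbf x\rangle))$, whose waveform is in $\mathcal N_{r,s}$. Its variance is $V+o(1)$, because $\phi$ tends uniformly to the identity and the law of the phase tends to the uniform law. By the learner's guarantee and Hoeffding's inequality, we accept with probability at least $2/3-o(1)$.

Suppose instead that the samples are uniform. The test labels are then independent of the hypothesis and of the test inputs, and their variance is $V+o(1)$. By Hoeffding's inequality, we accept with probability $o(1)$.

It remains to discuss precision. The learner and its hypothesis read at most $T$ digits of each number. The inputs in (M) are exact rationals. In the other models the input coordinates have bounded densities, and each label falls in a given interval of length $\ell$ with probability $O(\sqrt\ell/\sigma)$. So computing with $O(T+s)$ digits gives all the requested digits correctly, with probability $1-o(1)$. The distinguisher thus runs in time $(2^sT)^{O(1)}$. Theorem 13 completes the proof, since $q\cdot\mathrm{poly}(N)=2^{O(s)}$. ∎

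*Proof of the second part of Theorem 5.* Give $\mathbf x_i$ the label $\cos2\pi\tilde\theta_i+\xi_i$, with fresh $\xi_i$ uniform on $[-1,1]$. In the LWE case, these data are within total variation distance $\pi M\delta+o(1)=o(1)$ of examples of a sinusoid in uniform noise. Run the algorithm on half of them to get a frequency $\mathbf b$. Accept if the average of $y\cos2\pi\langle\mathbf b,\mathbf x\rangle$ on the other half exceeds $1/4$. Its mean is $1/2$ if $\mathbf b=\pm\mathbf a$, and zero in the uniform case. Theorem 13 applies as before. ∎

### 7.3 The resulting exponents

*Proof of Corollary 3.* With block size $2\le b\le m$, block reduction finds a nonzero vector of length at most $b^{O(m/b)}\lambda_1$ in time $2^{O(b)}$ [20]. Applying it successively to projected lattices, and size-reducing the resulting basis, solves SIVP with an extra factor $\sqrt m$. Use Theorem 1 with a small constant multiple of $s$, and take $b=O(N_s\log n/s)$. This gives
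$$\log T=O(s+N_s\log n/s).$$
The second term decreases in $s$ and is $\Theta(s^*)$ at $s=s^*$. So it dominates the first for $s\le s^*$.

For the lower bound, a learner with time $T$ reads at most $T$ examples. We may therefore apply Theorem 2 with $s'=\min(s,\lceil\log\max(T,n)\rceil)$ and $N=\lfloor cN_{s'}\rfloor$. We have $N=\Omega((s^*)^2/\log n)$ and $s^*\ge n^{1/3}$. Hence $\log N=\Theta(\log n)$ and $\log N\le Cs'\le N^{2/3}$. If block reduction is optimal, then
$$s'+\log T=\Omega(N_{s'}\log n/s')=\Omega(N_s\log n/s).$$
The right side is $\Omega(s^*)$, and $s'\le\log T+\log n+1$. So the same bound holds for $\log T$ alone. Taking $s=\lfloor s^*\rfloor$ covers all learners with $T\le2^s$, which proves the last claim. ∎

*Proof of Corollary 4.* Let $d=1$ and $\alpha>\omega$. Take $s$ to be a large constant multiple of $n^{\alpha/(1+\alpha)}$. The lattices in Theorem 1 then have dimension $m$ with $m^\alpha\le s$, so every call takes time $2^{O(s)}$. Hence the learning exponent is at most $\omega/(1+\omega)$.

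Conversely, suppose that a learner runs in time $2^{O(n^\tau)}$. By Corollary 3 we need only consider $0<\tau<1/2$. Given a large $N$, choose $n=\Theta(N^{1/(1-\tau)})$ and $s=\Theta(n^\tau)$ so that Theorem 2 applies. It solves SIVP with both the time and the approximation factor bounded by $2^{O(N^{\tau/(1-\tau)})}$. Thus $\omega\le\tau/(1-\tau)$, that is, $\tau\ge\omega/(1+\omega)$.

For $A=d^3$, we have $N_s=\Theta(d)$ for all admissible $s$. The same two arguments, with $s=\Theta(d^\alpha)$ and with $s=\Theta(d^\tau)$ for $\tau<1$, give the second claim. ∎

## 8 Conclusions and open problems

High-frequency waves with an unknown waveform are much easier to learn than their barren plateau suggests. In one dimension, the cost falls from $A^{\Omega(1)}$ to $\exp\big((\log A)^{1/3+o(1)}\big)$. The remaining difficulty is that of worst-case lattice problems, and any improvement of the quantum exponent on either side transfers to the other.

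Our algorithm needs labels that can localize the phase, so it does not cover step waveforms. In particular, it does not cover a single bit of $ax\bmod p$. It remains open whether one such bit can be learned in time $\exp\big((\log p)^{1-\Omega(1)}\big)$.

Our constants depend on $L$, through the number of arcs in Lemma 6, and we do not know the right dependence when $L$ grows. The hard waveforms of Theorem 2 are controlled in any fixed $C^r$ norm, but they use $2^{O(s)}$ random parameters. It is open whether unknown analytic waveforms, or exact sums of a fixed number of sinusoids, can be learned in time polynomial in $\log A$.
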